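\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corr}[thm]{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\ep}{\varepsilon}
\newcommand{\pb}{\bar p}
\newcommand{\udim}{\overline{\dim}}
\newcommand{\ldim}{\underline{\dim}}

\begin{document}
\title{Hellinger Balls Determine the Information\\ Required to Learn a Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bayesian learner that samples $n$ tasks from an unknown prior $\pi$ needs
$D_n(\pi)$ nats more than a learner that knows $\pi$. Baxter showed that
$D_n/\log n$ tends in probability to half the local Hellinger dimension of the
hyper-prior, if that dimension exists and Kullback--Leibler divergence is at most
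a multiple of squared Hellinger distance. We remove the divergence condition,
obtain almost sure convergence, and prove the converse. We then identify $D_n$ up
to a bounded error. For any hyper-prior and almost every $\pi$ of finite upper
dimension $d$, $D_n(\pi)$ is minus the log mass of the Hellinger ball of radius
$n^{-1/2}$, to within $O(\frac{1+d}{\ep}\log\frac{2+d}{\ep})$, for all $n$ outside
a set of upper logarithmic density at most $\ep$. For $d\ge1$ and small $\ep$ this
order is optimal. The error is bounded over all $n$ at almost every point where
the hyper-prior is doubling.
\end{abstract}

\section{Introduction}
A learner that meets many related tasks can use them to learn its own bias. In
Baxter's model of this process \cite{Bax96,Bax97}, the tasks are drawn from an
objective prior $\pi$. The learner knows only that $\pi$ belongs to a family $\Pi$,
on which it places a hyper-prior $w$. The cost of its ignorance over $n$ tasks is
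the Kullback--Leibler divergence $D_n(\pi)$ between the true law of the tasks and
the learner's mixture.

The main result of \cite{Bax96} (Theorem 1 there) is that
\begin{equation}\label{old}
\frac{D_n(\pi)}{\log n}\longrightarrow\frac{\dim(\pi)}2
\quad\text{in $w$-probability},
\end{equation}
where $\dim(\pi)$ is the local dimension of $w$ in the Hellinger metric. The proof
also identifies the upper limit almost everywhere. It assumes that $\dim(\pi)$
exists at every point, and that the divergence $\Delta_K$ and the squared
Hellinger distance $\Delta_H$ satisfy
\begin{equation}\label{cmp}
\Delta_K(\pi,\pi')\le\alpha\,\Delta_H(\pi,\pi')\quad\text{for all }\pi,\pi'\in\Pi
\end{equation}
with some $\alpha<\infty$.

Condition \eqref{cmp} forces all the priors to have the same null sets. It
therefore excludes families in which different biases rule out different tasks.
Applied one level down, to the examples within a task, it excludes noise-free
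classification. The conclusion also leaves something to be desired: it does not
give convergence at any individual $\pi$, and its remainder is only $o(\log n)$.

We show that \eqref{cmp} is not needed. For every hyper-prior and almost every
$\pi$, the ratio $D_n(\pi)/\log n$ has a finite limit $d/2$ if and only if
$\dim(\pi)=d$. The same is true of the loss on the observed sequence of tasks. Our
main result is the finer formula
\begin{equation}\label{new}
D_n(\pi)=-\log w\bigl(B_{1/\sqrt n}(\pi)\bigr)+O(1),
\end{equation}
where $B_r(\pi)$ is the Hellinger ball. At almost every point of finite upper
dimension, \eqref{new} holds for all but an arbitrarily small proportion of sample
sizes, counted on a logarithmic scale. The constant depends only on the dimension
and that proportion, and we find its optimal order. If $w$ is doubling at the
point, no sample size need be discarded. In addition, almost everywhere,
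$D_n(\pi)=\frac d2\log n+O(1)$ if and only if $w(B_r(\pi))\asymp r^d$. No
smoothness, compactness, entropy bound or likelihood ratio condition is assumed.

Section~\ref{model} sets up the model and compares it with earlier work.
Section~\ref{results} states the theorems and shows by examples that they are
sharp. Section~\ref{nm} treats a learner that sees only examples from each task.
The proofs of the three main theorems follow the conclusion.

\subsection{Notation}
The task space $\Theta$ is a complete separable metric space with a
$\sigma$-finite Borel measure, and $(\Pi,w)$ is a probability space. Each
$\pi\in\Pi$ indexes a probability $P_\pi$ on $\Theta$ whose density
$p_\pi(\theta)$ is jointly measurable. These are the only standing assumptions. We
also write $P_\pi$ and $\E_\pi$ for the law of, and expectation over, an i.i.d.\
sequence $\theta_1,\theta_2,\dots$, and put
$p_\pi(\theta^n)=\prod_{i\le n}p_\pi(\theta_i)$. ``Almost every $\pi$'' refers to
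$w$. Logarithms are natural, $x_+=\max(x,0)$, and $\asymp$ means that the ratio is
bounded above and below by positive constants. Constants may depend on $\pi$
unless they are called absolute.

For densities $p,q$ let $D_K(p\|q)=\int p\log(p/q)$,
$\Delta(p,q)=\Delta_H(p,q)=\int(\sqrt p-\sqrt q)^2$ and $h=\sqrt\Delta$. We write
$\pi$ for $p_\pi$ in these distances, and set
$\Delta_K(\pi,\pi')=D_K(p_\pi\|p_{\pi'})$ and
$B_r(\pi)=\{\pi':h(\pi,\pi')\le r\}$. We use the following standard facts. The
function $\Delta$ is convex in each argument and is at most $\min(2,D_K)$, and $h$
bounds total variation. For $n$-fold products the affinity $\int\sqrt{pq}$ is
$(1-\Delta/2)^n\le e^{-n\Delta/2}$, and the squared Hellinger distance is at most
$n\Delta$.

\section{The Basic Model}\label{model}
The learner assigns to $n$ tasks the mixture density
$\pb(\theta^n)=\int p_\pi(\theta^n)\,w(d\pi)$. Its realised and expected excess
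code lengths are
\[
\ell_n=\log\frac{p_\pi(\theta^n)}{\pb(\theta^n)},\qquad
D_n(\pi)=\E_\pi\ell_n\in[0,\infty].
\]
If the entropy $H(P_\pi)$ is finite, the information required per task is
\begin{equation}\label{pertask}
\overline R_{n,\pi}=H(P_\pi)+D_n(\pi)/n.
\end{equation}
Under $P_\pi$ the sequence $e^{-\ell_n}$ is a nonnegative supermartingale. By the
chain rule,
\begin{equation}\label{chain}
D_{n+1}(\pi)=D_n(\pi)+\E_\pi D_K\bigl(p_\pi\,\|\,\pb(\cdot\mid\theta^n)\bigr),
\end{equation}
so $D_n$ is nondecreasing. Where the predictive density $\pb(\cdot\mid\theta^n)$
is undefined, we take it to be any fixed density.

\subsection{Relationship to existing results}
The usual upper bound restricts the mixture to a set $B\subset\Pi$ and applies
Jensen's inequality:
\begin{equation}\label{resolv}
D_n(\pi)\le-\log w(B)+n\sup_{\pi'\in B}\Delta_K(\pi,\pi').
\end{equation}
Haussler and Opper \cite{HO95,HO97}, on whose work \eqref{old} rests, give a
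refinement of this bound and a lower bound through the Laplace transform of the
Hellinger distance. For each $n$ their lower bound also holds pointwise, outside a
set of small measure. To make the two bounds meet one needs \eqref{cmp}, or a
moment condition on density ratios. Kaji \cite{Kaji} characterises when
\eqref{cmp} holds. The lower half of Theorem~\ref{first} below is a short step from
the Haussler--Opper computation, which we reproduce as Lemma~\ref{HO}. That step
loses a term of order $\log\log n$, so \eqref{new} needs other arguments.

Expansions through the constant term are known for smooth parametric families
\cite{CB} and for certain families with discontinuous densities \cite{GS}.
Watanabe \cite{Wat} obtains a bounded remainder for analytic singular models. These
results use the special structure of the family, and we do not recover their
constants. Almost everywhere lower bounds for parametric families go back to
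Rissanen \cite{Ris}; see also \cite{BH}. A connection between logarithmic loss and
Hausdorff dimension, for sets of sequences, appears in \cite{Hit}.

Le Cam \cite{LeCam} and Birg\'e \cite{Birge} prove posterior concentration from
Hellinger geometry alone, under covering and prior mass conditions. We borrow their
comparison of $P_\pi$ with the mixture over a small ball, and their construction of
tests. We also use averaged predictive densities as in \cite{YB}, and Chung's
maximal inequality for information \cite{Chung}. To our knowledge the removal of
\eqref{cmp}, formula \eqref{new} for general hyper-priors, and the accompanying
converse and sharpness statements are new.

\section{Learning Multiple Tasks}\label{results}
\begin{defn}
For $t>0$ let $F_\pi(t)=-\log w(B_{1/\sqrt t}(\pi))$. The upper and lower local
dimensions are
\[
\udim(\pi)=\limsup_{t\to\infty}\frac{2F_\pi(t)}{\log t},\qquad
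\ldim(\pi)=\liminf_{t\to\infty}\frac{2F_\pi(t)}{\log t},
\]
and $\dim(\pi)$ is their common value when they agree. The hyper-prior is
\emph{doubling at $\pi$} if $w(B_{2r}(\pi))\le Cw(B_r(\pi))$ for some $C$ and all
$r>0$.
\end{defn}
The function $F_\pi$ is nondecreasing and vanishes for $t\le1/2$.

\begin{defn}
The \emph{upper logarithmic density} of a set $S$ of positive integers is
$\limsup_{N\to\infty}(\log N)^{-1}\sum_{n\in S,\,n\le N}1/n$.
\end{defn}

\begin{thm}\label{first}
For every hyper-prior, the following hold for almost every $\pi$.
\begin{enumerate}
\item[(a)] We have
\[
\limsup_{n\to\infty}\frac{D_n(\pi)}{\log n}=\frac{\udim(\pi)}2,\qquad
\liminf_{n\to\infty}\frac{D_n(\pi)}{\log n}\ge\frac{\ldim(\pi)}2,
\]
with equality in the second relation if $\udim(\pi)<\infty$. In particular, for
$d<\infty$, $D_n(\pi)/\log n\to d/2$ if and only if $\dim(\pi)=d$.
\item[(b)] With $P_\pi$-probability one, the upper and lower limits of
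$\ell_n/\log n$ are $\udim(\pi)/2$ and $\ldim(\pi)/2$.
\end{enumerate}
For every $\beta>0$, both parts remain true if $\log n$ is replaced by
$\log^\beta n$, and $\log t$ by $\log^\beta t$ in the definition of the dimensions.
\end{thm}
\begin{proof}See Section~\ref{pf1}.\end{proof}

The last sentence gives the leading constant of $D_n$ for infinite-dimensional
hyper-priors with $F_\pi(t)\sim c\log^\beta t$. In finite dimension much more is
true.

\begin{thm}\label{main}
There is an absolute constant $C$ with the following property. For every
hyper-prior, almost every $\pi$ with $d=\udim(\pi)<\infty$, and every
$\ep\in(0,1)$,
\[
|D_n(\pi)-F_\pi(n)|\le C\,\frac{1+d}{\ep}\log\frac{2+d}{\ep}
\]
for all $n$ outside a set of upper logarithmic density at most $\ep$.
\end{thm}
\begin{proof}See Section~\ref{pf2}.\end{proof}

\begin{thm}\label{doubling}
For every hyper-prior and almost every $\pi$, the following are equivalent:
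\begin{enumerate}
\item[(i)] $w$ is doubling at $\pi$;
\item[(ii)] $D_1(\pi)<\infty$, and $D_{2n}(\pi)\le D_n(\pi)+C$ for some $C$ and all
$n$.
\end{enumerate}
When they hold, $\sup_n|D_n(\pi)-F_\pi(n)|<\infty$. In particular,
$D_n(\pi)=\frac d2\log n+O(1)$ if and only if $w(B_r(\pi))\asymp r^d$ for
$0<r\le1$.
\end{thm}
\begin{proof}See Section~\ref{pf3}.\end{proof}

Each theorem translates through \eqref{pertask} into a statement about the
information per task. For example, at almost every doubling point of finite
entropy,
\[
\overline R_{n,\pi}=H(P_\pi)-\frac1n\log w\bigl(B_{1/\sqrt n}(\pi)\bigr)
+O\Bigl(\frac1n\Bigr).
\]

\subsection{Example: Euclidean hyper-parameters}
Say that a family indexed by a Borel subset of $\R^b$ has \emph{order $\gamma>0$ at
$\pi$} if, for some $c\ge1$,
\begin{equation}\label{order}
c^{-1}\|\pi-\pi'\|^\gamma\le\Delta(\pi,\pi')\le c\|\pi-\pi'\|^\gamma
\quad\text{whenever }\|\pi-\pi'\|\le1/c.
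\end{equation}
The condition is local, so distant parameters may index the same distribution.

\begin{corr}\label{euclid}
If $w$ has a Lebesgue density on $\R^b$ and the family has order $\gamma$ almost
everywhere, then $D_n(\pi)=(b/\gamma)\log n+O(1)$ for almost every $\pi$.
\end{corr}
\begin{proof}
Put $d=2b/\gamma$. The upper inequality in \eqref{order} and Lebesgue's
differentiation theorem give $\liminf_{r\to0}w(B_r(\pi))/r^d>0$ almost everywhere.

Let $S$ be a set of Euclidean diameter at most $1/c$ on which \eqref{order} holds
with constant $c$ and $\limsup_{r\to0}w(B_r(\pi))/r^d=\infty$. Given $M$, each
point of $S$ is the centre of a ball with $r\le1$ and $w(B_r)>Mr^d$. By the $5r$
covering lemma \cite[Theorem 1.2]{Hei}, there are disjoint balls $B_{r_i}(\pi_i)$
of this kind such that the $B_{5r_i}(\pi_i)$ cover $S$. They are countably many,
since each has positive mass. By the lower inequality in \eqref{order},
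$S\cap B_{5r_i}(\pi_i)$ has outer Lebesgue measure $O(r_i^d)$. Since
$\sum r_i^d\le1/M$ and $M$ is arbitrary, $S$ is null. Taking a countable union of
such sets shows that $w(B_r(\pi))\asymp r^d$ almost everywhere. Now apply
Theorem~\ref{doubling}.
\end{proof}

In the representation learning example of \cite{Bax96}, the $b$ hidden weights of a
network are Gaussian about $\pi$, so $\gamma=2$. If they are instead uniform on a
cube centred at $\pi$, then $\Delta_K$ is infinite between any two distinct priors.
The corollary still applies, with $\gamma=1$.

\subsection{Examples: sharpness of the theorems}
The bound of Theorem~\ref{main} has the right order, even under the hypotheses of
\cite{Bax96}.

\begin{thm}\label{sharp}
There is an absolute $\ep_0>0$ such that for all $d\ge1$ and $0<\ep\le\ep_0$ some
model satisfies \eqref{cmp} and has, at every $\pi$, $\dim(\pi)=d$ and
\[
F_\pi(n)-D_n(\pi)\ge\frac{d}{8\ep}\log\frac d\ep
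\]
on a set of $n$ of upper logarithmic density greater than $\ep$.
\end{thm}
\begin{proof}
Put $x=d/\ep$, $N=\lceil x^{x/4}\rceil$, $H=\log N$ and $r=N^{-1/d}$. For small
$\ep_0$ we have $r\le1/2$. Let $\pi=(\pi_1,\pi_2,\dots)$ have independent uniform
coordinates in $\{1,\dots,N\}$. A task is an array of independent unit-variance
Gaussians indexed by $(j,i)$, $j\ge1$, $1\le i\le N$, with means
$v_\pi(j,i)=r^j1\{i=\pi_j\}$. The means are square summable, so the centred law
dominates the family, and
\[
\Delta_K=\tfrac12\|v_\pi-v_{\pi'}\|^2,\qquad
\Delta=2\bigl(1-e^{-\|v_\pi-v_{\pi'}\|^2/8}\bigr).
\]
If $\pi,\pi'$ first differ at place $j$, then
$2r^{2j}\le\|v_\pi-v_{\pi'}\|^2\le\frac83r^{2j}$. Hence $r^{2j}/3<\Delta<r^{2j}$
and $\Delta_K\le\frac43r^{2j}$, which gives \eqref{cmp}. Also $F_\pi(t)\ge jH$ for
$t\ge3r^{-2j}$ and $F_\pi(t)\le(j-1)H$ for $t\le r^{-2j}$, so $\dim(\pi)=d$.

Apply \eqref{resolv} to the sequences that agree with $\pi$ before place $j$. This
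gives $D_n\le(j-1)H+\frac43nr^{2j}$. Thus $F_\pi(n)-D_n\ge H/2$ whenever
$3\le nr^{2j}\le3H/8$ for some $j$. These $n$ have logarithmic density
$\min\{1,\ep x\log(H/8)/(2H)\}$, and $x\log(H/8)/(2H)\to2$ as $x\to\infty$.
\end{proof}

The next example shows that the exceptional $n$ in Theorem~\ref{main}, and the
finiteness proviso in Theorem~\ref{first}(a), are both needed. Let $\pi$ be a
sequence of fair bits. A task is an initial segment of $\pi$ whose length is
independent of $\pi$ and is at least $k$ with probability $q_k\downarrow0$.
Sequences first differing at place $k$ have $\Delta=2q_k$, and $\ell_n$ is $\log2$
times the greatest length observed. So
\[
F_\pi(t)=\#\{k:2q_k>1/t\}\log2,\qquad D_n=\log2\sum_k\bigl(1-(1-q_k)^n\bigr).
\]
If $q_k=4^{-j^2}$ for $(j-1)^2<k\le j^2$, then $\dim(\pi)=1$. The increments of
$D_n$ are bounded and those of $F_\pi(n)$ are not, so $D_n-F_\pi(n)$ is unbounded
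at every $\pi$. If instead $(q_k)$ takes the value $1/N_j$ exactly $N_j$ times,
where $N_1=1$ and $N_{j+1}=2^{N_j^2}$, then $F_\pi(N_{j+1}/2)=O(N_j)$. In this case
$\ldim(\pi)=0$, yet $D_1=\infty$.

Finally, ``almost every'' cannot be replaced by ``every'', and the possible size of
the exceptional set can be found exactly.

\begin{thm}\label{exceptional}
In every model and for every $s\ge0$, the set of $\pi$ with
$\liminf D_n(\pi)/\log n\le s/2$ has Hausdorff dimension at most $s$ with respect
to $h$. Conversely, for every integer $d>s$ there is a model that satisfies
\eqref{cmp}, has $w(B_r(\pi))\asymp r^d$ as $r\to0$ at every $\pi$, and has
$\limsup D_n(\pi)/\log n\le s/2$ on a set of Hausdorff dimension $s$.
\end{thm}
\begin{proof}
Suppose $N$ points of $\{D_n\le u\}$ have pairwise $\Delta>2(u+1)/n$. Apply
Lemma~\ref{HO} with the uniform hyper-prior on these points, taking for $q$ the
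original mixture. Jensen's inequality gives $\rho^2\ge e^{-u}$ at each point, so
$e^{-u}\le1/N+e^{-u-1}$ and $N\le2e^u$. Hence, for $s'>s$, the set
$\{D_{2^k}\le\frac{s'}2\log2^k\}$ is covered by at most $2\cdot2^{ks'/2}$ balls of
radius $O(\sqrt k\,2^{-k/2})$. By monotonicity of $D_n$, each $\pi$ in question
lies in infinitely many of these sets. For $s''>s'$, the $s''$-th powers of all the
radii have a finite sum. This proves the first claim.

For the second let $Q=[\frac14,\frac34]^d$ and $\Pi=Q\times\{0,1,2,\dots\}$. A task
consists of independent bits $y_1,\dots,y_d,z_1,z_2,\dots$. Under $\pi=(x,j)$ the
vector $y$ has mean $x$, the bit $z_j$ has mean $3/4$ if $j\ge1$, and the other
bits are fair. Likelihood ratios are uniformly bounded, so \eqref{cmp} holds
\cite[Lemma 4]{Birge}. Priors with different $j$ are uniformly separated, and
$h\asymp\|x-x'\|$ for equal $j$.

Choose a compact $S\subset Q$ of Hausdorff dimension $s$ that can be covered by
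$O(r^{-s})$ balls of radius $r$, such as a self-similar Cantor set, or a point if
$s=0$. Let $\nu_k$ be the equal mixture of the uniform laws on $Q$ and on the
$2^{-k}$-neighbourhood of $S$ in $Q$. Split the positive integers into blocks $I_k$
of size $3^{4^k}$, $k\ge1$. With probability $1/2$ the hyper-prior takes $j=0$ and
$x$ uniform. With probability $1/(2k(k+1))$ it takes $j$ uniform on $I_k$ and,
independently, $x\sim\nu_k$. Each $\nu_k$ has a density bounded above and below, so
$w(B_r(\pi))\asymp r^d$ at every $\pi$.

Let $\pi=(x,0)$ with $x\in S$, and let $4^{k-1}<n\le4^k$. Keep only the $k$-th
component of the mixture, at a cost of $\log(2k(k+1))=O(\log\log n)$. This
component is a product of a $y$ part and a $z$ part. The Euclidean ball of radius
$2^{-k}$ about $x$ has $\nu_k$-mass at least a constant times $2^{-ks}$. So by
\eqref{resolv} the $y$ part contributes at most $\frac s2\log n+O(1)$. The
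likelihood ratio $W$ of the $z$ part against fair bits is an average of at least
$3^n$ independent variables, each with mean $1$, second moment $(5/4)^n$ and
minimum $2^{-n}$. Its contribution is
\[
-\E_\pi\log W\le\E_\pi(1/W-1)=\E_\pi\frac{(W-1)^2}W\le2^n(5/4)^n3^{-n}\le1.
\]
The claim follows with the set $S\times\{0\}$.
\end{proof}

\section{Sampling multiple tasks}\label{nm}
Suppose now that the learner receives $m$ examples from each of $n$ tasks, the
examples of task $\theta$ being i.i.d.\ with density $p(z\mid\theta)$ on a complete
separable metric space $Z$. In the $a\!:\!b$ models of \cite{Bax96}, a task is
$\theta=(x,\pi)\in\R^a\times\R^b$, where $\pi$ is shared by all tasks and $x$ is
drawn afresh for each. We require only that $(x,\pi)$ have a Lebesgue density. The
cumulative loss per task is
\[
\overline C_{n,m}(\theta^n)=\frac1n
D_K\bigl(P_{Z^{(n,m)}\mid\theta^n}\,\|\,P_{Z^{(n,m)}}\bigr),
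\]
where $P_{Z^{(n,m)}}$ is the learner's marginal law for the $n\times m$ array of
examples.

\begin{corr}\label{ab}
Suppose that $\theta\mapsto p(\cdot\mid\theta)$ has order $\gamma$ at
Lebesgue-almost every $\theta\in\R^{a+b}$, and fix $n$. For almost every $\pi$ and
almost every $\theta^n$ drawn from it,
\[
\overline C_{n,m}(\theta^n)=\frac1\gamma\Bigl(a+\frac bn\Bigr)\log m+O(1)
\qquad(m\to\infty).
\]
\end{corr}
\begin{proof}
The columns of the array are i.i.d.\ given $\xi=(x_1,\dots,x_n,\pi)$, which has a
density on $\R^{na+b}$. The squared Hellinger distance between two column laws lies
between $\max_i\Delta(\theta_i,\theta_i')$ and $\sum_i\Delta(\theta_i,\theta_i')$.
So the column family has order $\gamma$ at almost every $\xi$, and
Corollary~\ref{euclid} applies to it.
\end{proof}

The case $\gamma=2$ is the counterpart, for individual tasks and with a bounded
remainder, of the averaged cumulative formula in \cite{Bax96}. The case $\gamma=1$
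includes noise-free classification. For instance, let the input $(u_0,u)$ be
standard Gaussian and the label be $1\{u_0>\langle\theta,u\rangle\}$. Then
$\Delta(\theta,\theta')$ is proportional to the angle between $(1,\theta)$ and
$(1,\theta')$. The loss per task is $(a+b/n)\log m+O(1)$, against
$(a+b)\log m+O(1)$ for tasks learnt separately.

\section{Conclusion}
In finite dimension, the information required to learn a prior is given by the
hyper-prior mass of a single Hellinger ball, even when the divergence between any
two distinct priors is infinite. The error is bounded at most sample sizes, and at
all of them under doubling.

We have not treated the case in which $F_\pi(t)$ grows like a power of $t$, where
the bounds of Section~\ref{pf1} have different orders. It would also be useful to
have a version of Corollary~\ref{ab} in which $n$ and $m$ grow together.

\section{Proof of Theorem \ref{first}}\label{pf1}
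We often omit the subscript $\pi$. Define
\begin{equation}\label{Lam}
\Lambda_\pi(t)=-\log\int e^{-t\Delta(\pi,\pi')}w(d\pi')
=-\log\int_0^\infty e^{-x-F_\pi(t/x)}\,dx.
\end{equation}
The first lemma replaces \eqref{resolv}. The mixture over one ball controls only
one quantile of $\ell_n$, so we use a smaller ball for each higher quantile.

\begin{lem}\label{upper}
For every $\pi$, $n\ge1$ and $t>0$,
\begin{gather}
D_n(\pi)\le\log4+\int_0^1F_\pi(4n/u)\,du,\label{U}\\
P_\pi\Bigl(\max_{j\le n}\ell_j>F_\pi(t)+\log8\Bigr)\le8n/t.\label{Umax}
\end{gather}
\end{lem}
\begin{proof}
We first show that
\begin{equation}\label{tail}
P_\pi(\ell_n>F(t)+\log4)\le4n/t.
\end{equation}
Assume $F(t)<\infty$, and let $q$ be the mixture on $\Theta^n$ obtained by
conditioning $w$ on $B_{1/\sqrt t}(\pi)$. Then $q\le e^{F(t)}\pb$, and by convexity
$\int_{\Theta^n}(\sqrt{p_\pi}-\sqrt q)^2\le n/t$. On the event in \eqref{tail} we
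have $q<p_\pi/4$, so the integrand exceeds $p_\pi/4$. This proves \eqref{tail}.

Taking $t=4n/u$ shows that $\inf\{y:P_\pi(\ell_n>y)\le u\}\le\log4+F(4n/u)$. The
integral of the left side over $u\in(0,1)$ is $D_n$, which gives \eqref{U}.

Let $\tau$ be the first $j$ with $\ell_j>F(t)+\log8$. On $\{\tau\le n\}$, the
supermartingale property and Markov's inequality show that $\ell_n>F(t)+\log4$ with
conditional probability at least $1/2$. So \eqref{Umax} follows from \eqref{tail}.
\end{proof}

The second lemma is a form of the lower bound of Haussler and Opper \cite{HO97}.

\begin{lem}\label{HO}
Let $q$ be any probability density on $\Theta^n$ and
$\rho(\pi)=\int_{\Theta^n}\sqrt{p_\pi q}$. Then
$\int e^{\Lambda_\pi(n/2)}\rho(\pi)^2\,w(d\pi)\le1$.
\end{lem}
\begin{proof}
Put $s(\theta^n)=\int\sqrt{p_{\pi'}(\theta^n)}\,w(d\pi')\le\sqrt{\pb(\theta^n)}$.
For almost every $\pi$, $p_\pi$ vanishes almost everywhere on $\{s=0\}$. By
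Cauchy--Schwarz,
\[
\rho(\pi)^2\le\int\sqrt{p_\pi}\,s\cdot\int_{s>0}\frac{\sqrt{p_\pi}\,q}s
\le e^{-\Lambda_\pi(n/2)}\int_{s>0}\frac{\sqrt{p_\pi}\,q}s.
\]
The last integral has $w$-average at most $1$.
\end{proof}

Fix $\beta>0$, and let $\overline c,\underline c$ be the upper and lower limits of
$F(t)/\log^\beta t$. Since $F$ is monotone, $F(t_n)/\log^\beta n$ has these same
upper and lower limits whenever $\log t_n\sim\log n$.

\emph{Upper bounds.} These hold at every $\pi$. If $\overline c<\infty$, then
$F(t)=O(\log^\beta t)$ for $t\ge4$. By \eqref{U} every $D_n$ is then finite, and
splitting the integral at $u=1/\log n$ gives
\begin{equation}\label{Uasy}
D_n\le\log4+F(4n\log n)+O(\log^{\beta-1}n).
\end{equation}
For $\ell_n$ no finiteness is needed. Apply \eqref{Umax} with $n=2^{k+1}$ and
$t=k^22^k$. By Borel--Cantelli, almost surely $\ell_n\le F(n\log_2^2n)+\log8$ for
all large $n$.

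\emph{Lower bounds.} Apply Lemma~\ref{HO} with $n=2^k$ and $q=\pb$, multiply by
$k^{-2}$, and sum over $k$. It follows that for almost every $\pi$ and all large
$k$,
\[
\E_\pi e^{-\ell_{2^k}/2}\le k\,e^{-\Lambda(2^{k-1})/2}.
\]
Jensen's inequality gives $D_{2^k}\ge\Lambda(2^{k-1})-2\log k$. The maximal
inequality for the supermartingale $e^{-\ell_n/2}$ gives
\[
P_\pi\Bigl(\inf_{n\ge2^k}\ell_n<\Lambda(2^{k-1})-6\log k\Bigr)\le k^{-2}.
\]
So $D_n$, and almost surely $\ell_n$, are eventually at least
$\Lambda(n/4)-6\log\log_2n$. For any $t>0$ we have
$e^{-\Lambda(n/4)}\le e^{-F(t)}+e^{-n/(4t)}$. Therefore
\[
\Lambda(n/4)\ge\min\bigl\{F(n/\log^{\beta+1}n),\ \tfrac14\log^{\beta+1}n\bigr\}
-\log2.
\]
Dividing the upper and lower bounds by $\log^\beta n$ proves the theorem.\qed

\section{Proof of Theorem \ref{main}}\label{pf2}
Write $f_k=F_\pi(2^k)$ and $g_k=D_{2^k}(\pi)$, with $f_k=g_k=0$ for $k<0$.
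Splitting the integral in \eqref{U} into dyadic intervals gives
\begin{equation}\label{Udy}
g_k\le\log4+\sum_{i\ge1}2^{-i}f_{k+2+i}\qquad(k\ge0).
\end{equation}
This will supply the upper bound. For the lower bound we restrict the hyper-prior
to a set on which our estimates are uniform. The cost of doing so is controlled by
Chung's stopping time argument \cite{Chung}.

\begin{lem}\label{restrict}
For measurable $A\subset\Pi$, put $\pb_A=\int_Ap_{\pi'}\,w(d\pi')$ and
$\eta_n(\pi)=\E_\pi\log(\pb(\theta^n)/\pb_A(\theta^n))$. Then
$\sup_n\eta_n(\pi)<\infty$ for almost every $\pi\in A$. If
$A=\{\pi:P_\pi\in\mathcal A\}$ for a weakly closed set $\mathcal A$ of
probabilities on $\Theta$, then $\eta_n(\pi)\to0$ for almost every $\pi\in A$.
\end{lem}
\begin{proof}
Under the joint law $\PP$ of $\pi\sim w$ and the tasks,
$W_n=\pb_A/\pb=\PP(\pi\in A\mid\theta^n)$. Let $\tau$ be the first $n$ with
$W_n<e^{-y}$. Then
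\[
\PP(\pi\in A,\ \tau<\infty)=\sum_n\E[W_n1\{\tau=n\}]\le e^{-y}.
\]
Integrating over $y>0$ gives $\int_A\E_\pi\sup_n\log(1/W_n)\,w(d\pi)\le1$, and the
first claim follows.

The empirical distribution of the tasks converges weakly to $P_\pi$ almost surely.
In the second case, therefore, $1_A(\pi)$ is almost surely a measurable function of
the task sequence, and $W_n\to1_A(\pi)$ by martingale convergence. Dominated
convergence under $P_\pi$ finishes the proof.
\end{proof}

For $k\ge1$ define the density estimate $T_k$ and its scaled error $Y_k$ by
\[
T_k=2^{1-k}\sum_{j=2^{k-1}}^{2^k-1}\pb(\cdot\mid\theta^j),\qquad
Y_k=2^k\Delta(T_k,\pi).
\]
The estimate is measurable with respect to
$\G_k=\sigma(\theta_1,\dots,\theta_{2^k})$. If $g_k<\infty$, convexity and
\eqref{chain} give
\begin{equation}\label{est}
\E_\pi Y_k\le2(g_k-g_{k-1}).
\end{equation}

The next lemma is the main step. It removes the $\log\log n$ loss of
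Section~\ref{pf1} on average over scales. The loss at scale $k$ involves the
unknown $\pi$, but it hardly changes when $\pi$ is replaced by a later estimate
$T_{k+l}$. A law of large numbers across scales then applies.

\begin{lem}\label{average}
Let $V_k=(\Lambda_\pi(2^{k-1})-g_k)_+$. For almost every $\pi$ with
$d=\udim(\pi)<\infty$,
\[
\limsup_{K\to\infty}\frac1K\sum_{k=1}^KV_k\le1+2d.
\]
\end{lem}
\begin{proof}
By \eqref{Uasy}, every such $\pi$ has $\limsup g_k/k\le d/2$ and lies, for some
integer $L$, in
\[
A=\{\pi:D_{2^k}(\pi)\le Lk\text{ for all }k\ge1\}.
\]
So fix $L$ with $w(A)>0$. Relative entropy is weakly lower semicontinuous, so the
second part of Lemma~\ref{restrict} applies to $A$. In this proof, $\E$ without a
subscript refers to the joint law in which $\pi$ is drawn from $w$ conditioned on
$A$. Put
\[
S_k=\E[e^{-Y_k}\mid\G_k]
=\frac1{\pb_A}\int_Ae^{-2^k\Delta(T_k,\pi')}p_{\pi'}\,w(d\pi'),\qquad
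X_k=(-\log S_k-Y_k)_+,
\]
where the densities are evaluated at the first $2^k$ tasks.

\emph{Step 1: a bound at one scale.} By the triangle inequality,
$2^k\Delta(T_k,\pi')\ge2^{k-1}\Delta(\pi,\pi')-Y_k$. Hence
\[
e^{-Y_k}S_k\,\pb_A\le\int e^{-2^{k-1}\Delta(\pi,\pi')}p_{\pi'}\,w(d\pi'),
\]
and so $\E_\pi[e^{-Y_k}S_k\pb_A/p_\pi]\le e^{-\Lambda(2^{k-1})}$. Jensen's
inequality gives
$g_k+\eta_{2^k}+\E_\pi Y_k-\E_\pi\log S_k\ge\Lambda(2^{k-1})$. Since
$-\log S_k\le X_k+Y_k$, for almost every $\pi\in A$ we obtain
\begin{equation}\label{onescale}
V_k\le\eta_{2^k}+2\E_\pi Y_k+\E_\pi X_k.
\end{equation}
The first term tends to zero. By \eqref{est}, the sum of the second over $k\le K$
is at most $4g_K\le(2d+o(1))K$. It remains to show that for almost every
$\pi\in A$,
\begin{equation}\label{lln}
\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\E_\pi X_k\le1.
\end{equation}

\emph{Step 2: replacing $\pi$ by an estimate.} Fix $K$, let
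$l=\lceil\sqrt K\rceil$, and let $k\le K$. The variable
\[
X_k'=\bigl(-\log S_k-2^k\Delta(T_k,T_{k+l})\bigr)_+
\]
is $\G_{k+l}$-measurable. By the triangle inequality,
\[
|X_k-X_k'|\le2\sqrt{2^{-l}Y_kY_{k+l}}+2^{-l}Y_{k+l}\le2^{-l/2}(Y_k+2Y_{k+l}).
\]
By \eqref{est}, $\E Y_j\le2Lj$ for all $j\ge1$. Consequently
\begin{equation}\label{lag}
\E\bigl|X_k-\E[X_k\mid\G_{k+l}]\bigr|\le2\E|X_k-X_k'|\le20LK2^{-l/2}.
\end{equation}

\emph{Step 3: averaging.} The variable $e^{-Y_k}/S_k$ has conditional mean $1$
given $\G_k$. So $X_k>x$ with conditional probability at most $e^{-x}$, which gives
$\E[X_k\mid\G_k]\le1$ and $\E X_k^2\le2$. The variables
$\xi_k=\E[X_k\mid\G_{k+l}]-\E[X_k\mid\G_k]$ satisfy $\E\xi_k^2\le2$, and
$\E\xi_j\xi_k=0$ when $|j-k|\ge l$. Thus $\E(\sum_{k\le K}\xi_k)^2\le4Kl$. Together
with \eqref{lag} and Jensen's inequality, this gives
\[
\E\Bigl(\frac1K\sum_{k=1}^K\E_\pi X_k-1\Bigr)_+
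\le\E\Bigl(\frac1K\sum_{k=1}^KX_k-1\Bigr)_+
\le2\sqrt{l/K}+20LK2^{-l/2}.
\]
The right side is $O(K^{-1/4})$, which is summable along $K=j^8$. So \eqref{lln}
holds almost everywhere along that subsequence. It extends to all $K$ because
$X_k\ge0$ and $(j+1)^8/j^8\to1$.
\end{proof}

To pass from $\Lambda$ to $F$ we use the following estimate.

\begin{lem}\label{laplace}
Let $M\ge1$ and $0<c\le1$. If $f_j\le f_{j-i}+Mi$ for all $i\ge0$, then
$\Lambda(c2^j)\ge f_j-2M\log(6M/c)$.
\end{lem}
\begin{proof}
We have $F(c2^j/x)\ge f_j-M-M(\log_2(x/c))_+$. By \eqref{Lam},
\[
e^{f_j-\Lambda(c2^j)}\le e^M\int_0^\infty e^{-x}\bigl(1+(x/c)^{2M}\bigr)dx
\le2e^M(2M/c)^{2M}\le(6M/c)^{2M}.\qedhere
\]
\end{proof}

Now fix $\pi$ satisfying the conclusion of Lemma~\ref{average}. Put $\kappa=1+d$
and $M=10\kappa/\ep$, and note that $f_k\le\kappa k$ for large $k$. We discard
three sets of indices $k\ge1$.

First discard those $k$ with $V_k>M$. By Lemma~\ref{average} they have upper
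density at most $2\kappa/M$.

Next put $U_k=\log4+\sum_{i\ge1}2^{-i}(f_{k+3+i}-f_k)$, and discard those $k$ with
$U_k>M$. Telescoping gives $\sum_{k\le K}(f_{k+j}-f_k)\le jf_{K+j}$. Hence
$\limsup K^{-1}\sum_{k\le K}U_k\le\log4+5\kappa\le7\kappa$, and these indices have
upper density at most $7\kappa/M$.

Finally discard those $k$ with $f_{k+1}-f_{k+1-i}>Mi$ for some $i\ge1$. To count
them up to $K$, take the largest one, remove the corresponding interval
$\{k+1-i,\dots,k\}$, and repeat to the left of that interval. The intervals are
disjoint and cover all such $k$. On each of them the increments $f_{j+1}-f_j$ sum
to more than $M$ times its length. So there are at most $f_{K+1}/M$ such indices,
and their upper density is at most $\kappa/M$.

The discarded indices have upper density at most $\ep$. The corresponding blocks
$2^k\le n<2^{k+1}$ therefore have upper logarithmic density at most $\ep$. In any
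other block, \eqref{Udy} and Lemma~\ref{laplace} (with $j=k+1$, $c=1/4$) give
\begin{align*}
D_n-F(n)&\le g_{k+1}-f_k\le U_k\le M,\\
F(n)-D_n&\le f_{k+1}-\Lambda(2^{k-1})+V_k\le2M\log(24M)+M.
\end{align*}
This proves the theorem.\qed

\section{Proof of Theorem \ref{doubling}}\label{pf3}
By monotonicity, (i) and (ii) say respectively that, for some integer $L\ge1$,
$\pi$ belongs to
\[
A_L'=\{\pi:f_{k+1}\le f_k+L\text{ for all }k\},\qquad
A_L''=\{\pi:g_{k+1}\le g_k+L\text{ for all }k\}.
\]
It suffices to prove that $\sup_k|f_k-g_k|<\infty$ almost everywhere on each of
these measurable sets.

Call a measurable set $A$ \emph{testable} if there is $C_0\ge2$ with the following
property. For every $\pi\in A$ and $N\ge1$, some event $E\subset\Theta^N$ has
$P_\pi(E)\le1/16$ and $P_{\pi'}(E^c)\le1/16$ for all $\pi'\in A$ with
$\Delta(\pi,\pi')>C_0/N$. Errors can be reduced by a majority vote: an event of
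probability at most $1/16$ occurs in at least half of $j$ independent trials with
probability at most $2^j16^{-j/2}=2^{-j}$.

\begin{lem}\label{tests}
The sets $A_L'$ and $A_L''$ are testable.
\end{lem}
\begin{proof}
For $A_L''$ take $C_0=256L$. If $N=1$ there are no alternatives, and $E=\emptyset$
will do. Otherwise choose $k\ge1$ with $2^k\le N<2^{k+1}$. By \eqref{est},
$\E_{\pi'}\Delta(T_k,\pi')\le4L/N$ for all $\pi'\in A_L''$. Markov's inequality and
the triangle inequality show that $E=\{\Delta(T_k,\pi)>64L/N\}$ works.

For $A_L'$ we follow Le Cam \cite{LeCam}. Fix $\pi\in A_L'$ and $0<r\le\sqrt2$, and
consider the shell $\{\pi'\in A_L':r<h(\pi,\pi')\le2r\}$. If points $\pi_i$ of the
shell are more than $r/128$ apart, the balls $B_{r/256}(\pi_i)$ are disjoint and
lie in $B_{3r}(\pi)\subset B_{5r}(\pi_i)$. Since $1280^2\le2^{21}$, each has mass
at least $e^{-22L}w(B_{3r}(\pi))>0$. So the shell contains an $r/128$-net of at
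most $e^{22L}$ points.

With $N_r=\lceil8/r^2\rceil\le10/r^2$ tasks, the likelihood ratio test of $\pi$
against a net point $\pi_i$ has both errors at most $e^{-N_rr^2/2}<1/32$. Moving
$\pi_i$ by at most $r/128$ changes its error by at most $\sqrt{N_r}\,r/128<1/32$. A
majority vote over $\lfloor N/N_r\rfloor$ blocks therefore tests $\pi$ against all
of $B_{r/128}(\pi_i)$ with errors at most $2\cdot2^{-Nr^2/10}$.

Run these tests for every net point and every radius
$r=2^l\sqrt{C_0/N}\le\sqrt2$, $l=0,1,\dots$. Let $E$ be the event that at least one
of them rejects $\pi$. Both errors are at most
$2e^{22L}\sum_{l\ge0}2^{-4^lC_0/10}$, which is below $1/16$ for large $C_0$.
\end{proof}

\begin{lem}\label{testlower}
If $A$ is testable, there is $c\in(0,1]$ such that
$D_n(\pi)\ge\Lambda_\pi(cn)-O(1)$ for almost every $\pi\in A$.
\end{lem}
\begin{proof}
Fix $\pi\in A$ and $n$. For each $1\le j\le n$, take a majority vote over $j$
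blocks of $\lfloor n/j\rfloor\ge n/(2j)$ tasks. This tests $\pi$ against
$\{\pi'\in A:\Delta(\pi,\pi')>2C_0j/n\}$ with errors at most $2^{-j}$. Let $J$ be
the largest $j$ whose test rejects $\pi$, or $0$ if none does. Then
$\E_\pi J\le\sum_jj2^{-j}\le2$.

For $\pi'\in A$ put $y=n\Delta(\pi,\pi')/(2C_0)\le n$. We have
$\E_{\pi'}2^{-J}\le4\cdot2^{-y}$. This is trivial for $y\le1$, and otherwise
follows from the test with $j=\lceil y\rceil-1$. With $c=(\log2)/(2C_0)$, it
follows that
\[
\E_\pi\bigl[2^{-J}\pb_A/p_\pi\bigr]\le\int_A\E_{\pi'}2^{-J}\,w(d\pi')
\le4e^{-\Lambda(cn)}.
\]
Jensen's inequality gives $D_n+\eta_n\ge\Lambda(cn)-\log16$, and
Lemma~\ref{restrict} bounds $\eta_n$.
\end{proof}

On $A_L'$, inequality \eqref{Udy} gives $g_k\le f_k+O(1)$. Lemmas~\ref{tests},
\ref{testlower} and~\ref{laplace} give $g_k\ge f_k-O(1)$ almost everywhere. This
settles the first case.

On $A_L''$ we cannot use Lemma~\ref{laplace}, since nothing is yet known about the
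increments of $f$. Lemmas~\ref{tests} and~\ref{testlower}, with the bounded
increments of $g$, give for almost every $\pi\in A_L''$
\begin{equation}\label{Ldy}
\Lambda(2^k)\le g_k+C_1\qquad(k\ge0).
\end{equation}
Fix such a $\pi$. The constants $C_i$ below do not depend on $k$. Put
$H_k=\max_{-1\le j\le k}(g_j-f_j)$. Then $0\le H_k<\infty$ and
$H_k\le H_{k+1}\le H_k+L$. We will bound $H_k$ by a multiple of $\log(2+H_k)$.

Let $k,l\ge0$ be integers. Split $\Pi$ into the ball
$\{\Delta(\pi,\cdot)\le2^{-k}\}$ and the shells
$\{2^{i-k}<\Delta(\pi,\cdot)\le2^{i+1-k}\}$, $0\le i\le k$. Shell $i$ has mass at
most $e^{-f_{k-i-1}}\le e^{H_k-g_k+L(i+1)}$. Using \eqref{Ldy} and
$2^{l+i}\ge2^l+2^i-1$, we get
\begin{align*}
e^{-g_k-Ll-C_1}\le e^{-\Lambda(2^{k+l})}
&\le e^{-f_k}+e^{H_k-g_k}\sum_{i\ge0}e^{L(i+1)-2^{l+i}}\\
&\le e^{-f_k}+C_2e^{H_k-g_k-2^l}.
\end{align*}
Some $l=O(\log(2+H_k))$ makes the last term at most half the left side. Hence $f_k$
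is finite, and
\begin{equation}\label{boot}
f_k\le g_k+C_3\log(2+H_k).
\end{equation}

For $k\ge3$, apply \eqref{Udy} at $k-3$. Keep the first term of the sum, and bound
the others by \eqref{boot}:
\begin{align*}
g_k-3L&\le\log4+\tfrac12f_k
+\sum_{i\ge2}2^{-i}\bigl(g_k+Li+C_3\log(2+H_k+Li)\bigr)\\
&\le\tfrac12f_k+\tfrac12g_k+C_4\log(2+H_k).
\end{align*}
For $k\le2$ we have $g_k-f_k\le3L$. Thus $g_k-f_k\le C_5\log(2+H_k)$ for all
$k\ge-1$. Since $H_k$ is nondecreasing, $H_k\le C_5\log(2+H_k)$, and so $H_k$ is
bounded. By \eqref{boot}, $f_k-g_k$ is bounded above as well. This completes the
proof.\qed

\end{document}
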